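# MPCC: An Elementary Proof of the Strong Stability Criterion for M-stationary Points under MPCC-LICQ

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns mathematical programs with complementarity constraints (MPCC) with twice continuously differentiable data. Under the constraint qualification MPCC-LICQ, Günzel, Hernández Escobar and Rückmann characterized the strongly stable M-stationary points by a sign condition on the multipliers and a determinant condition on the Hessian of the Lagrange function. We give a short, self-contained proof of their theorem. The sign condition is obtained by shifting one constraint by a constant, with no second order analysis and no distinction of cases. The whole proof uses only linear algebra, calculus and compactness. In particular, it does not rely on Kojima's theorem for standard nonlinear programs.

**Keywords** Complementarity constraints · M-stationarity · Strong stability · MPCC-LICQ · Elementary proof

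**Mathematics Subject Classification (2020)** 90C31 · 90C33 · 49K40

## 1 Introduction

Our object of study is the mathematical program with complementarity constraints (MPCC)

$$P:\qquad \min f(x)\quad\text{s.t.}\quad \min\{r_m(x),s_m(x)\}=0,\quad m=1,\dots,l, \tag{1.1}$$

where $f,r_m,s_m\in C^2(\mathbb R^n,\mathbb R)$.

A stationary point is strongly stable in the sense of Kojima [9] if every $C^2$-close problem has exactly one stationary point nearby, and this point tends to the original one as the perturbation tends to zero. Günzel, Hernández Escobar and Rückmann [2, Theorem 4.3] characterized this property for M-stationary points of (1.1) at which the active gradients are linearly independent (MPCC-LICQ). Their criterion has two parts. Each pair of biactive multipliers must be nonnegative and different from $(0,0)$, and certain restrictions of the Hessian of the Lagrange function must have determinants of one nonzero sign.

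The proof in [2] first establishes the necessity of the sign condition. For this it smooths the data, changes coordinates, passes to two variables and treats two cases. One case uses a factorization lemma and a further change of coordinates, and the other uses the Implicit Function Theorem. The problem is then reduced to the relaxed program of [12], for which Kojima's theorem is quoted. An alternative indicated in [2, Remark 4.2] keeps the first step and quotes the characterization for C-stationary points from [7] instead.

Our goal is a simpler proof of the same theorem that quotes none of these results. It has three steps.

1. If the sign condition fails, we make one multiplier negative and shift the complementary constraint by a constant. The stationary point of the shifted problem is then a second stationary point of the unshifted one.
2. If the sign condition holds and the determinant condition fails, we write down a quadratic perturbation with two stationary points.
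3. If both conditions hold, a mean value estimate gives uniqueness, and minimizing a residual gives existence.

No smoothing, straightening of constraints, degree theory, fixed point theorem or implicit function theorem (smooth or nonsmooth) is needed.

Step 1 is the main simplification, and we do not know it from the literature. Steps 2 and 3 are direct versions of ideas from standard nonlinear programming. The residual is Kojima's function [9], a normal map in the sense of Robinson [11]. The matrix criterion in Lemma 3.2 is known, cf. [5, 6, 9], and Jongen, Klatte and Tammer [5] connected strong stability with a Lipschitz implicit function theorem. Quadratic perturbations are an established tool for proving necessity, cf. [8, 9]. Existence by minimizing a residual is the device of Clarke's inverse function theorem [1], although here one-sided partial derivatives suffice. For strong stability in related settings we refer to [3, 4, 13].

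Section 2 fixes the notation, and Section 3 states and reformulates the two algebraic conditions. Section 4 carries out the three steps and ends with the main result, Theorem 4.3. Section 5 contains two remarks.

## 2 Basic Notations and Definitions

We use the Euclidean norm and the induced matrix norm. The closed ball is $B(x,\delta)$, the $i$th unit vector is $e_i$, and $I$ is an identity matrix. An index set used as a subscript selects components or rows. For a vector $w$ let $w^\pm=\max\{\pm w,0\}$ componentwise.

Put $g=(r,s):\mathbb R^n\to\mathbb R^{2l}$ and identify $P$ with $(f,g)$. For $i\in\{1,\dots,2l\}$ let $i'$ be the index of the complementary constraint, so that $|i-i'|=l$. The Lagrange function is $\mathbf L(x,\mu)=f(x)-\mu^Tg(x)$, where $\mu=(\rho,\sigma)\in\mathbb R^{2l}$. For $V\subset\mathbb R^n$ let $\|P\|^V$ be the supremum over $V$ of the absolute values of $f$, the $g_i$, and their first and second partial derivatives.

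Let $\Gamma$ be the set of all $(y,\mu)\in\mathbb R^{2l}\times\mathbb R^{2l}$ such that, for every $i$,

$$\min\{y_i,y_{i'}\}=0,\qquad \mu_iy_i=0,\qquad \big(\mu_i,\mu_{i'}>0\ \text{ or }\ \mu_i\mu_{i'}=0\big). \tag{2.1}$$

This set is closed, since replacing $>$ by $\ge$ does not change it.

**Definition 2.1** A point $x$ is *M-stationary* for $P$, written $x\in\Sigma^M(P)$, if there is a *Lagrange vector* $\mu$ with

$$\nabla f(x)=Dg(x)^T\mu,\qquad (g(x),\mu)\in\Gamma. \tag{2.2}$$

**Definition 2.2** [2] A point $\bar x\in\Sigma^M(\bar P)$ is *strongly stable* if some $\bar\delta>0$ has the following property. For each $\delta\in(0,\bar\delta]$ there is $\varepsilon>0$ such that $\|P-\bar P\|^{B(\bar x,\bar\delta)}\le\varepsilon$ implies

$$|\Sigma^M(P)\cap B(\bar x,\bar\delta)|=|\Sigma^M(P)\cap B(\bar x,\delta)|=1.$$

From now on fix $\bar P=(\bar f,\bar g)$ with Lagrange function $\bar{\mathbf L}$, and a point $\bar x\in\Sigma^M(\bar P)$ with Lagrange vector $\bar\mu=(\bar\rho,\bar\sigma)$. Set

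$$\bar y=\bar g(\bar x),\qquad G=D\bar g(\bar x),\qquad H=D_x^2\bar{\mathbf L}(\bar x,\bar\mu).$$

The indices split into the three disjoint sets

$$N=\{i:\bar y_i>0\},\qquad E=\{i:\bar y_{i'}>0\text{ or }\bar\mu_i\ne0\},\qquad Z=\{i:\bar y_i=\bar y_{i'}=\bar\mu_i=0\}.$$

The active indices form $A=E\cup Z$. We assume throughout that *MPCC-LICQ* holds at $\bar x$, that is, $G_A$ has full row rank.

By continuity there is $\delta_0>0$ such that $g_N(x)>0$ and $Dg_A(x)$ has full row rank whenever $x\in V\subset B(\bar x,\delta_0)$ and $\|P-\bar P\|^V\le\delta_0$. In this situation (2.2) forces

$$\mu_N=0,\qquad \mu_A=\big(Dg_A(x)Dg_A(x)^T\big)^{-1}Dg_A(x)\nabla f(x). \tag{2.3}$$

Thus the Lagrange vector is unique and is a continuous function of $(\nabla f(x),Dg(x))$.

## 3 The Two Algebraic Conditions

For $E\subset J\subset A$ let $C_J$ be a matrix whose columns form a basis of $\ker G_J$. The empty matrix has determinant $1$. The conditions of [2, Theorem 4.3] are the following.

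**(C1)** If $\bar r_m(\bar x)=\bar s_m(\bar x)=0$, then $\bar\rho_m\ge0$, $\bar\sigma_m\ge0$ and $(\bar\rho_m,\bar\sigma_m)\neq(0,0)$.

**(C2)** The numbers $\det(C_J^THC_J)$, $E\subset J\subset A$, are nonzero and have the same sign.

Our sets $J$ correspond to the pairs $(\bar J^1,\bar J^2)$ in [2, (4.16)] through $J=\bar J^1\cup(l+\bar J^2)$. By (2.1), either both multipliers of a pair are positive or one of them vanishes. Hence (C1) is equivalent to

$$\bar\mu_{i'}>0\quad\text{for all } i\in Z. \tag{3.1}$$

Let $U$ be the open set of all $(y,\mu)$ in which each nonzero component of $(\bar y,\bar\mu)$ keeps its strict sign, and let

$$\Gamma_0=\{(y,\mu):\ y_E=0,\ \ \mu_N=0,\ \ \min\{y_i,\mu_i\}=0\text{ for } i\in Z\}.$$

**Lemma 3.1** *If (C1) holds, then $\Gamma\cap U=\Gamma_0\cap U$.*

*Proof* By (3.1), each pair of indices can be labelled so that $i'\in E$. On $U$ we then have $y_i>0$ if $i\in N$, $\mu_i,\mu_{i'}>0$ if $i\in E$, and $\mu_{i'}>0$ if $i\in Z$. So (2.1) for this pair says that $y_{i'}=0$ and, respectively, $\mu_i=0$, $y_i=0$ or $\min\{y_i,\mu_i\}=0$. □

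Let $Q$ be the cube of matrices $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_{2l})$ with $\theta_i=1$ on $E$, $\theta_i=0$ on $N$ and $\theta_i\in[0,1]$ on $Z$. Define

$$K(\Theta)=\begin{pmatrix}H&-G^T\Theta\\ G&I-\Theta\end{pmatrix}.$$

**Lemma 3.2** *Under MPCC-LICQ, (C2) holds if and only if $K(\Theta)$ is nonsingular for all $\Theta\in Q$.*

*Proof* The vertices of $Q$ correspond to the sets $J=\{i:\theta_i=1\}$ with $E\subset J\subset A$. At a vertex, expansion along the unit columns $n+i$, $i\notin J$, reduces $\det K(\Theta)$ to the determinant of the first of the matrices

$$\begin{pmatrix}H&-G_J^T\\ G_J&0\end{pmatrix},\qquad \begin{pmatrix}C_J^THC_J&*&0\\ *&*&-I\\ 0&I&0\end{pmatrix}.$$

Choose $R$ with $G_JR=I$. Congruence with the nonsingular matrix $\operatorname{diag}\big((C_J\ R),I\big)$ turns the first matrix into the second, whose determinant is $\det(C_J^THC_J)$. So (C2) says that $\det K$ has one nonzero sign at the vertices of $Q$.

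Each $\theta_i$ occurs in only one column, so $\det K$ is affine in each $\theta_i$. Its values on $Q$ are therefore convex combinations of its values at the vertices, and under (C2) none of them is zero. Conversely, if $\det K$ has no zero on the connected set $Q$, then its sign is constant. □

## 4 Strong Stability of M-stationary Points

We begin with necessity. If $\bar x$ is strongly stable, apply Definition 2.2 with $\delta=\min\{\bar\delta,\delta_0\}$, and decrease the resulting $\varepsilon$ so that $\varepsilon\le\delta_0$. Call $P$ *admissible* if $\|P-\bar P\|^{B(\bar x,\bar\delta)}\le\varepsilon$. An admissible problem has exactly one M-stationary point in $B(\bar x,\delta)$, and (2.3) holds at that point.

**Theorem 4.1** *Under MPCC-LICQ, strong stability of $\bar x$ implies (C1).*

*Proof* Suppose that $i\in Z$ and $\bar\mu_{i'}\le0$. Fix $\tau>0$ so small that all problems

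$$P^t=(\bar f-\tau\bar g_{i'},\ \bar g-te_i),\qquad 0\le t\le\tau, \tag{4.1}$$

are admissible. Let $x^t$ be the M-stationary point of $P^t$ in $B(\bar x,\delta)$, with Lagrange vector $\mu^t$. Since $i\in Z$, the pair $(\bar x,\bar\mu-\tau e_{i'})$ satisfies (2.2) for $P^0$. Hence $x^0=\bar x$ and $\mu^0_{i'}<0$.

By (2.3) and the closedness of $\Gamma$, every accumulation point of $x^t$ as $t\downarrow0$ is M-stationary for $P^0$, and so equals $\bar x$. Thus $x^t\to\bar x$ and $\mu^t\to\mu^0$.

Pick $t>0$ with $\mu^t_{i'}<0$. Then (2.1) gives $\bar g_{i'}(x^t)=0$ and $\mu^t_i=0$. Because of these two equations, (2.2) stays true at $(x^t,\mu^t)$ when $t$ is added to the $i$th constraint function. So $x^t$ is M-stationary for $P^0$, which gives $x^t=\bar x$. But $\bar x$ is infeasible for $P^t$, since $\bar g_i(\bar x)-t<0$. This contradiction proves (3.1). □

**Example 4.1** The family (4.1) detects both kinds of instability shown in [2, Examples 4.1 and 4.2]. Take the constraint $\min\{x_1,x_2\}=0$, the point $\bar x=0$ and $i=1$. For $\bar f=x_1^2+x_2^2$, the problem $P^0$ has the two M-stationary points $(0,0)$ and $(0,\tau/2)$. For $\bar f=x_1^2-x_2$, the problems $P^t$ with $t>0$ have none.

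**Theorem 4.2** *Under MPCC-LICQ, strong stability of $\bar x$ implies (C2).*

*Proof* Suppose that (C2) fails. By Lemma 3.2, some $K(\Theta)$ with $\Theta\in Q$ has a kernel vector $(u,\omega)\ne0$. Put $v=\Theta\omega$ and $w=Gu=(\Theta-I)\omega$. Then

$$Hu=G^Tv,\qquad w_E=0,\qquad v_N=0,\qquad v_iw_i\le0\ \text{ for all } i. \tag{4.2}$$

If $u=0$, then $w=0$, and $v=0$ by MPCC-LICQ, so that $\omega=v-w=0$. Hence $u\neq0$, and we may assume $\|u\|=1$. After a translation we may also assume $\bar x=0$. For small $t>0$ set

$$(x^0,y^0,\mu^0)=(0,\ \bar y+tw^-,\ \bar\mu+tv^-),\qquad (x^1,y^1,\mu^1)=(tu,\ \bar y+tw^+,\ \bar\mu+tv^+).$$

By (4.2), both pairs $(y^k,\mu^k)$ lie in $\Gamma_0\cap U$. By Theorem 4.1 and Lemma 3.1, they lie in $\Gamma$. We now fit a problem to these data. All limits refer to $t\downarrow0$.

Define the constraints by

$$g(x)=\bar g(x)+tw^-+(u^Tx)\,a,\qquad a=w-\frac{\bar g(tu)-\bar y}{t}\to0.$$

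Then $g(x^k)=y^k$ for $k=0,1$. The residuals

$$d^k=\nabla\bar f(x^k)-Dg(x^k)^T\mu^k=\nabla_x\bar{\mathbf L}(x^k,\mu^k)-(a^T\mu^k)\,u$$

satisfy $d^0\to0$ and, since $\mu^1-\mu^0=tv$,

$$b:=\frac{d^1-d^0}{t}\to Hu-G^Tv=0.$$

The symmetric matrix $S=bu^T+ub^T-(b^Tu)uu^T$, which is Powell's secant correction [10], satisfies $Su=b$ and $S\to0$. Define

$$f(x)=\bar f(x)-x^Td^0-\tfrac12x^TSx.$$

Then $\nabla f(x^k)=\nabla\bar f(x^k)-d^k=Dg(x^k)^T\mu^k$. So $x^0$ and $x^1$ are distinct M-stationary points of $P=(f,g)$.

The difference $P-\bar P$ consists of polynomials of degree at most two whose coefficients tend to zero. For small $t$, therefore, $P$ is admissible and both points lie in $B(\bar x,\delta)$. This is a contradiction. □

We can now prove the theorem of Günzel, Hernández Escobar and Rückmann.

**Theorem 4.3** *Let MPCC-LICQ hold at $\bar x\in\Sigma^M(\bar P)$. Then $\bar x$ is strongly stable if and only if (C1) and (C2) hold.*

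*Proof* Necessity is given by Theorems 4.1 and 4.2. Assume (C1) and (C2).

*Reduction to an equation.* For $\eta\in\mathbb R^{2l}$ let $\pi_i(\eta)$ be $\eta_i$, $\eta_i^+$ or $0$ according as $i$ lies in $E$, $Z$ or $N$. The map $\eta\mapsto(\pi(\eta)-\eta,\pi(\eta))$ is a bijection from $\mathbb R^{2l}$ onto $\Gamma_0$ with inverse $(y,\mu)\mapsto\mu-y$. For $z=(x,\eta)$ define

$$F_P(z)=\begin{pmatrix}\nabla_x\mathbf L(x,\pi(\eta))\\ g(x)+\eta-\pi(\eta)\end{pmatrix},\qquad K_P(z,\Theta)=\begin{pmatrix}D_x^2\mathbf L(x,\pi(\eta))&-Dg(x)^T\Theta\\ Dg(x)&I-\Theta\end{pmatrix}.$$

With $\bar\eta=\bar\mu-\bar y$ and $\bar z=(\bar x,\bar\eta)$ we have $F_{\bar P}(\bar z)=0$ and $K_{\bar P}(\bar z,\Theta)=K(\Theta)$. By Lemma 3.2 and the compactness of $Q$, there is $c>0$ with

$$\|K(\Theta)\zeta\|\ge2c\|\zeta\|\qquad\text{for all }\Theta\in Q,\ \zeta\in\mathbb R^{n+2l}. \tag{4.3}$$

Choose first $\kappa>0$, and then $\bar\delta\in(0,\kappa]$ and $\bar\varepsilon>0$, sufficiently small. Put $V=B(\bar x,\bar\delta)$ and $W=V\times B(\bar\eta,\kappa)$. Then the following hold whenever $\|P-\bar P\|^V\le\bar\varepsilon$:

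- (a) $\|K_P(z,\Theta)-K(\Theta)\|\le c$ for all $z\in W$ and $\Theta\in Q$.
- (b) $(\pi(\eta)-\eta,\pi(\eta))\in U$ for all $\eta\in B(\bar\eta,\kappa)$.
- (c) If $x\in V$ and $\mu$ satisfy (2.2), then $(g(x),\mu)\in U$ and $\mu-g(x)\in B(\bar\eta,\kappa)$.

Indeed, (a) and (b) follow from continuity. With $\kappa$ fixed, (c) follows from (2.3) on decreasing $\bar\delta$ and $\bar\varepsilon$. By (b), (c) and Lemma 3.1, the M-stationary points of $P$ in $V$ are exactly the $x$-components of the zeros of $F_P$ in $W$.

*Uniqueness.* Let $z^0,z^1\in W$ and $z^t=z^0+t(z^1-z^0)$ for $t\in[0,1]$. The function $t\mapsto F_P(z^t)$ is continuous and piecewise $C^1$. Its derivative is $K_P(z^t,\Theta^t)(z^1-z^0)$, where $\Theta^t\in Q$ is piecewise constant and collects the slopes of the $\pi_i$. Since $K$ is affine and $Q$ is convex, $\int_0^1K(\Theta^t)\,dt=K(\Theta)$ for some $\Theta\in Q$. Integrating and using (a) and (4.3), we get

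$$\|F_P(z^1)-F_P(z^0)\|\ge\|K(\Theta)(z^1-z^0)\|-c\|z^1-z^0\|\ge c\|z^1-z^0\|. \tag{4.4}$$

So $F_P$ has at most one zero in $W$.

*Existence.* Given $\delta\in(0,\bar\delta]$, choose $\varepsilon\in(0,\bar\varepsilon]$ such that $\|P-\bar P\|^V\le\varepsilon$ implies $\|F_P(\bar z)\|<c\delta/2$. For such a $P$ let $z=(x,\eta)$ minimize $\varphi=\frac12\|F_P\|^2$ on $W$. By (4.4),

$$c\|z-\bar z\|\le\|F_P(z)\|+\|F_P(\bar z)\|<c\delta.$$

Hence $x\in B(\bar x,\delta)$, and $z$ is an interior point of $W$.

Consider the inner products of $F_P(z)$ with the columns of $K_P(z,\Theta)$. For the coordinates $x_j$, and for $\eta_i$ with $i\notin Z$, they are partial derivatives of $\varphi$ at $z$, so they vanish. For $\eta_i$ with $i\in Z$, the inner product is an affine function of $\theta_i$ alone. When $\theta_i$ is the left slope of $\pi_i$, it is the left partial derivative of $\varphi$, which is $\le0$. When $\theta_i$ is the right slope, it is the right partial derivative, which is $\ge0$. So it vanishes for some $\theta_i\in[0,1]$.

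These choices give $\Theta\in Q$ with $F_P(z)^TK_P(z,\Theta)=0$. The matrix $K_P(z,\Theta)$ is nonsingular by (a) and (4.3), so $F_P(z)=0$. Thus $P$ has exactly one M-stationary point in $B(\bar x,\bar\delta)$, and this point lies in $B(\bar x,\delta)$. □

## 5 Final Remarks

**Remark 5.1** Under MPCC-LICQ, (C1) and (C2), estimate (4.4) gives $\|z-\bar z\|\le c^{-1}\|F_P(\bar z)\|$ for the zero $z$ of $F_P$. Since $\pi$ is Lipschitz, the M-stationary point and its Lagrange vector differ from $(\bar x,\bar\mu)$ by at most a constant times $\|P-\bar P\|^V$.

**Remark 5.2** Standard $C^2$ constraints can be added, provided that all active gradients together remain linearly independent. An equality constraint is placed in $E$. An inequality constraint is placed in $N$ if it is inactive, in $E$ if its multiplier is positive, and in $Z$ otherwise. Condition (3.1) is imposed only on the complementarity indices. Lemma 3.1 is immediate for the new indices, and the other proofs are unchanged. Without complementarity constraints, the argument proves Kojima's characterization under LICQ, which is the result quoted in [2, Proposition 3.1].
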